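# Dimension-Dependent Exponents for the Large Deviations of Mean-Field Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parisi and Rizzo predicted that an excess $\epsilon$ of the Sherrington–Kirkpatrick (SK) free energy per spin has a rate of order $\epsilon^{12/5}$, and argued that full replica symmetry breaking alone fixes this exponent. We test this on zero-field Ising spin glasses made of blocks of $N$ spins. The couplings are Gaussian, with variances given by a lazy symmetric random walk on a finite abelian group. All these models have the SK free energy and the same Parisi solution. At every temperature below the critical one, zero included, we prove that the rate as $N\to\infty$ is at least of order $\epsilon^2/\mathcal G(\epsilon^{-2/5})$ for small $\epsilon$. Here $\mathcal G(K)$ is the mean number of visits of the walk to its starting point in $K$ steps. Under a moment condition on the walk this order is exact. If the number of blocks diverges after $N$, the rate is of order $\epsilon^{11/5}$ on a chain, $\epsilon^2/\log(1/\epsilon)$ in two dimensions, and $\epsilon^2$ in higher dimensions. Hierarchical walks give every exponent between $2$ and $12/5$, and no walk in the class gives one outside this range.

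---

In a mean-field spin glass it is much harder to find a sample with too high a free energy than one with too low a free energy. For the SK model with $N$ spins, the replica method gives probability $\exp[-NL(\epsilon)]$ to a deficit $\epsilon$ per spin, with $L\asymp\epsilon^{6/5}$ [2]. It gives probability $\exp[-N^2L_2(\epsilon)]$ to an excess, with $L_2\asymp\epsilon^{12/5}$ [1]. The second law is the analogue of the cubic tail of the extreme eigenvalue of a Gaussian matrix [3]. In the computation of Parisi and Rizzo [1], the model enters only through the slope of the order parameter $q(x)$ at the origin. This led them to propose a single behaviour for the whole full-replica-symmetry-breaking class.

Much is now known about deficits. There is a large deviation principle for the ground state [4], and the exponent $6/5$ has been proved [5]. Recent preprints also obtain the scale $N^{1/6}$ of typical fluctuations [6]. For an excess, the speed $N^2$ was proved for spherical models in [7], and is described as expected for Ising spins in [4]. We know of no earlier result or prediction on how $L_2$ depends on the geometry of the interactions.

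This letter determines that dependence, up to constants, for a family of models that share the Parisi solution and the fractional moments of the SK model. The exponent $12/5$ turns out to be the value at $d=0$ of a law $(12-d)/5$, valid up to a critical dimension $d=2$. Thus the universality of [1] cannot be extended to all models with a given $q(x)$. The geometry enters through return probabilities, as it does in the spectral statistics of band matrices [9]. The main difficulty is that the couplings are not rotation invariant, so the problem does not reduce to one about their eigenvalues.

Let $\Lambda$ be a finite abelian group. A *profile* is a symmetric stochastic matrix $S_{xy}=S(x-y)$ on $\Lambda$ with $S_{00}\ge1/2$. Then $0\preceq S\preceq I$. The return probability $\pi_k=(S^k)_{00}$ is therefore nonincreasing in $k$, and it is the largest entry of $S^k$. Put
$$\mathcal G(K)=\sum_{0\le k\le K}\pi_k .$$
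Each site carries a block of $N$ spins, and $n=N|\Lambda|$. The symmetric $n\times n$ matrix $J$ has independent centered Gaussian entries for $i\le j$, of variance $(1+\delta_{ij})S_{xy}/N$ when $i,j$ lie in the blocks $x,y$. For a function $E$ on $\{\pm1\}^n$ write
$$\mathcal F[E]=\frac1{\beta n}\log\sum_\sigma e^{\beta E(\sigma)},\qquad H_J(\sigma)=\tfrac12\sigma\cdot J\sigma,\qquad F(J)=\mathcal F[H_J],$$
with $\mathcal F[E]=\max E/n$ if $\beta=\infty$. The physical free energy per spin is $-F$, and $|\Lambda|=1$ is the SK model.

The covariance of $H_J$ is $\frac N2R\cdot SR$, where $R=(R_x)$ is the vector of block overlaps. It lies between the covariance of one SK model with $n$ spins and that of $|\Lambda|$ independent ones with $N$ spins, and the three variances agree. By Gaussian comparison, as for Kac and balanced models [8], $\mathbb EF$ and $n^{-1}\log\mathbb Ee^{anF}$, $0<a<\beta$, lie between their SK values at sizes $N$ and $n$. So for every profile, $\mathbb EF$ tends to the SK value $F_*$, and the fractional moments that govern small deficits have their SK limits [4].

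Let $\underline L_2(\epsilon)$ and $\overline L_2(\epsilon)$ be the lower and upper limits, as $N\to\infty$ with $S$ fixed, of
$$-\frac1{Nn}\log\mathbb P\big(F(J)\le F_*-\epsilon\big).$$
We call $S$ *regular with constant $B$* if for each integer $K\ge1$ there is a positive probability vector $\omega$ on $\Lambda$ such that
$$\sum_y(S^k)_{0y}\,\omega_y^{-2}\le B\,\pi_K^{-2},\qquad 0\le k\le K.\tag{1}$$
Informally, the walk spreads over about $1/\pi_K$ sites in $K$ steps.

**Theorem.** *Let $1<\beta\le\infty$. There are $c,C,\epsilon_0>0$, depending only on $\beta$, such that for every profile and every $0<\epsilon<\epsilon_0$,*
$$\frac{c\,\epsilon^2}{\mathcal G(\epsilon^{-2/5})}\le\underline L_2(\epsilon)\le\overline L_2(\epsilon)\le8\epsilon^2.\tag{2}$$
*If the profile is regular with constant $B$, then also*
$$\overline L_2(\epsilon)\le\frac{CB\,\epsilon^2}{\mathcal G(\epsilon^{-2/5})}.\tag{3}$$

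The examples are worked out after the proof. Until then $c,C$ depend only on $\beta$, and $o(1)$ refers to $N\to\infty$ with everything else fixed.

We first recall the Parisi solution. For a nondecreasing integrable $\gamma:[0,1)\to[0,\beta]$, let $\Phi_\gamma(t,h)$ solve
$$\partial_t\Phi+\tfrac12\big(\Phi''+\gamma\,\Phi'^2\big)=0,\qquad \Phi(1,h)=\beta^{-1}\log2\cosh\beta h,$$
with terminal value $|h|$ if $\beta=\infty$. The functional $\mathcal P(\gamma)=\Phi_\gamma(0,0)-\frac12\int_0^1t\gamma\,dt$ is continuous in $L^1$, and its minimum is $F_*$ [10]. From now on $\gamma$ is the minimizer and $\Phi=\Phi_\gamma$. With $W$ a Brownian motion and $X_0=0$, set
$$dX_t=\gamma(t)M_t\,dt+dW_t,\qquad M_t=\Phi'(t,X_t),\qquad u_t=\Phi''(t,X_t).$$
Then $dM=u\,dW$ and $du=-\gamma u^2dt+\Phi'''dW$. We use the following known results.

* The function $\Phi$ is even, convex and 1-Lipschitz in $h$. Its $h$-derivatives are continuous and bounded away from $t=1$, and up to $t=1$ if $\beta<\infty$. On the support of $d\gamma$ one has $\mathbb EM_t^2=t$ [11].
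* If $1<\beta<\infty$, this support is $[0,q_*]$ with $0<q_*<1$, and $\gamma=\beta$ beyond $q_*$ [12]. If $\beta=\infty$ it is $[0,1)$ [13, Theorem 1.3], and we put $q_*=1$.
* If $\beta<\infty$, the density of $X_{q_*}$ is $f(h)\cosh\beta h$ with $f$ even and nonincreasing in $|h|$ [13, Lemma 2.2]. If $\beta=\infty$, then $\Phi'''\le0$ for $h>0$ [13, Lemma 3.4].

For $\beta<\infty$ we continue the diffusion to all $t\ge q_*$, with $\gamma=\beta$, $M=\tanh\beta X$ and $u=\beta(1-M^2)$. For $\beta=\infty$ we put $u_t=0$ for $t\ge1$. Let $r(t)=\mathbb Eu_t$ and $v(t)=\mathbb Eu_t^2$.

**Lemma 1.** *We have $M_\infty=\pm1$, $\int_0^\infty v=1$ and $v\le1$. For $t<q_*$, $v(t)=1$ and $r(t)=1-\int_0^t\gamma$. Moreover*
$$F_*=\frac12\int_0^\infty r(1+v)\,dt.\tag{4}$$
*Finally, $ct\le\gamma(t)\le Ct$ for small $t$, and $r(t)\le e^{-c\min(t,1)^2}$ for all $t$.*

*Proof.* The statements for $t<q_*$ follow from $\mathbb EM_t^2=t$ and the equations for $dM$ and $du$. If $\beta=\infty$, then $\mathbb EM_1^2=1$. If $\beta<\infty$, then $\int(1-M^2)^2dt<\infty$. In both cases $M_\infty=\pm1$, and so $\int v=1$.

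For $\beta<\infty$, the diffusion after $q_*$ is the Doob transform of Brownian motion by $\cosh\beta h$. Hence
$$v(q_*+s)=\beta^2e^{-\beta^2s/2}\,\mathbb E\big(f*\cosh^{-3}(\beta\,\cdot)\big)(W_s)\le v(q_*)=1,$$
because a convolution of even unimodal functions is largest at zero.

Itô's formula gives
$$\Phi(0,0)=\mathbb E\Phi(q_*,X_{q_*})-\frac12\int_0^{q_*}t\gamma,\qquad \mathbb EX_{q_*}M_{q_*}=\int_0^{q_*}(t\gamma+r).$$
For $\beta=\infty$ we have $|X_1|=X_1M_1$, and (4) follows. For $\beta<\infty$, let $\mathsf s(m)$ be the entropy of a spin of mean $m$. At time $q_*$ we have $\Phi=XM+\mathsf s(M)/\beta+\beta(1-q_*)/2$, so
$$F_*=\int_0^{q_*}r+\beta^{-1}\mathbb E\,\mathsf s(M_{q_*})+\frac\beta4(1-q_*)^2 .$$
The second term equals $\frac12\int_{q_*}^\infty r$, by Itô's formula and $\mathsf s''=-1/(1-m^2)$. The third equals $\frac12\int_{q_*}^\infty rv$, since $r(t)=\beta\int_t^\infty v$ for $t\ge q_*$. This proves (4).

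The linear bounds on $\gamma$ appear in [5] for finite $\beta$; the following argument covers both cases. The function $w=-\Phi'''$ is odd and solves
$$\partial_tw+\tfrac12w''+\gamma\Phi'w'+3\gamma\Phi''w=0 .$$
It is nonnegative for $h>0$; for finite $\beta$ this is the maximum principle. Along a diffusion started at $h>0$ and stopped at zero, $w$ is therefore a supermartingale. At no time does $w$ vanish identically, since $\Phi'$ is bounded and nonconstant. It follows that $w(q_*/2,h)>0$ for all $h>0$.

Start a Brownian motion from $h\in(0,1]$ at a time $t\le q_*/4$. With probability at least $ch$ it stays positive until time $q_*/2$ and ends in $[1,2]$. The drift of $X$ is bounded and nonnegative on the half-line, so $w(t,h)\ge ch$. Also $|w(t,h)|\le C|h|$. Thus $\mathbb Ew(t,X_t)^2\asymp t$ for small $t$. Now $0=v'=\mathbb Ew^2-2\gamma\,\mathbb Eu^3$ and $1\le\mathbb Eu^3\le C$ give $\gamma(t)\asymp t$. The bound on $r$ follows because $r$ is nonincreasing. ∎

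The second ingredient is a rule for planar diagrams. Let $P_x$ be the projection on block $x$, and let $\operatorname{tr}=n^{-1}\operatorname{Tr}$. For diagonal $D$ put
$$\langle D\rangle_x=N^{-1}\operatorname{Tr}P_xD,\qquad \eta(D)=\sum_{x,y}S_{xy}\langle D\rangle_yP_x .$$
The *Wick word* $[D_0,\dots,D_k]$, of length $k$, is obtained from $D_0JD_1J\cdots JD_k$ as follows. Choose a set of disjoint pairs of consecutive factors $J$, replace each chosen $JD_iJ$ by $-\eta(D_i)$, and sum over all choices, including the empty one. Transposition reverses a word. Separating the choices according to whether they contain the pair at the junction gives, for $k,l\ge1$,
$$[D_0,\dots,D_k][D'_0,\dots,D'_l]=[D_0,\dots,D_kD'_0,\dots,D'_l]+[D_0,\dots,D_{k-1}]\,\eta(D_kD'_0)\,[D'_1,\dots,D'_l].\tag{5}$$

**Lemma 2.** *Let $J,J'$ be jointly Gaussian copies with entrywise correlation $\tau\in[0,1]$. Then*
$$\operatorname{tr}\big([D_0,\dots,D_k]_J[D'_0,\dots,D'_l]_{J'}^{T}\big)=\frac{\delta_{kl}\tau^k}{|\Lambda|}\sum_{x_0,\dots,x_k}\prod_{i=1}^kS_{x_{i-1}x_i}\prod_{i=0}^k\langle D_iD'_i\rangle_{x_i}+o(1).$$
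*The supremum of the error over all diagonal matrices of norm at most one tends to zero in every $L^p$, $p<\infty$.*

In particular the $D_i$ may depend on $J$ and $J'$. The planar rule is that of [14], and the uniformity argument is the one used in [15].

*Proof.* Take an ordinary product of $J$, $J'$ and deterministic diagonal matrices. By Wick's formula, its mean normalized trace is the sum over noncrossing pairings, up to a uniform $O(1/N)$.

Outside an event of exponentially small probability, $\|J\|$ and $\|J'\|$ are bounded by a constant. On that convex set the normalized trace is an $O(1/N)$-Lipschitz function of the underlying standard Gaussians. A bounded Lipschitz extension of it deviates from its mean by a fixed amount with probability exponentially small in $N^2$. A net of diagonal matrices has only $e^{O(N)}$ points, so the approximation is uniform in probability. The moments of $\|J\|$ are bounded, which gives convergence in $L^p$.

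In a product of two Wick words, inclusion–exclusion removes every pairing that joins two consecutive factors of the same word. A noncrossing pairing with any pair inside a word has such a consecutive pair. Only the nested pairing between the two words remains. ∎

Let $\rho$ be the semicircle law on $[-2,2]$, with orthonormal polynomials $\chi_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$. Since $\eta(I)=I$, the word $[I,\dots,I]$ of length $k$ is $\chi_k(J)$. Lemma 2 then shows that $\rho$ is the limiting spectral law of $J$.

We now turn to the lower bound in (2). The lower tail of a convex function of Gaussians is controlled by its variance [17]. We use a version of this principle in which the Gibbs measure is replaced by a trial measure. The trial measure loses $K^{-5/2}$ in free energy, and the quantity that replaces the variance is only of order $\mathcal G(K)$. It is built from increments, as in the algorithms of [15, 16], and after $q_*$ it imitates stochastic localization [22]. The new point is that the increments at overlaps below $K^{-1/2}$ use only words of length less than $K$.

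**Proof of the lower bound in (2).** *Step 1: the trial measure.* Fix an integer $K$ with $K^{-1/2}<q_*$. Take a finite partition $0=t_0<t_1<\cdots$ containing $K^{-1/2}$ and $q_*$, with steps $\delta_j=t_{j+1}-t_j$. Let $Z_j$ be the normalized increments of $W$. Approximate $u$ in $L^2(dt\otimes\mathbb P)$ by a process $\hat u$ that equals $f_j(Z_0,\dots,Z_{j-1})$ on $[t_j,t_{j+1})$ and vanishes after the last point. Here $f_j\ge0$ is bounded and continuous. Put $r_j=\mathbb Ef_j$ and $v_j=\mathbb Ef_j^2$. After rescaling, we may assume that $v_j=1$ for $t_j<q_*$ and $v_j\le1$ otherwise. The signs $\simeq$, $\gtrsim$ and $\lesssim$ allow an additive error that vanishes when $N\to\infty$ and then the approximation is refined.

Let $K_j=K$ if $t_j<K^{-1/2}$, and $K_j=K^3$ otherwise. Choose $a_{j,k}\ge0$, supported on $0\le k<K_j$, with $\sum_ka_{j,k}^2v_j^k=1$, as follows.

* If $t_j<q_*$, take $a_{j,k}\propto\sin\frac{\pi(k+1)}{K_j+1}$. Then $\sum_ka_{j,k}a_{j,k+1}=\cos\frac{\pi}{K_j+1}$.
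* If $t_j\ge q_*$, take them all equal. Then $1-v_j\le a_{j,0}^2\le1$ and $\sum_ka_{j,k}a_{j,k+1}v_j^k\ge1-1/K_j$.

Let $g^j$ be independent standard Gaussian vectors in $\mathbb R^n$. Define recursively, with $f_j$ acting on each coordinate,
$$U_j=\operatorname{diag}f_j(z^0,\dots,z^{j-1}),\qquad Q_j=\sum_ka_{j,k}T_{j,k},\qquad z^j=Q_jg^j,$$
where $T_{j,k}=[I,U_j,\dots,U_j]$ has length $k$. Put $m^j=\sum_{i<j}\sqrt{\delta_i}\,U_iz^i$. Let $m$ be the full sum, and let $\sigma=\operatorname{sign}m$. Given $J$, the sequence $m^j$ is a martingale.

Run the same construction on $J'$ with independent vectors $g'^j$. We claim that in each block the joint empirical law of the coordinates of all the $z^j,z'^j$ converges, with its second moments, to that of independent standard Gaussians.

Suppose this holds before step $j$. Then $\langle U_j\rangle_x\to r_j$ and $\langle U_j^2\rangle_x\to v_j$. Lemma 2 gives $\operatorname{tr}DQ_jQ_j^T=\operatorname{tr}D+o(1)$ uniformly in $D$, that is,
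$$n^{-1}\sum_i\big|(Q_jQ_j^T)_{ii}-1\big|\to0 .$$
Given the past, $z^j$ and $z'^j$ are independent centered Gaussian vectors with covariances of bounded norm. The empirical average of a Lipschitz function therefore has the right conditional mean, and conditional variance $O(1/N)$. The same holds for second moments, and the claim follows.

All the quantities involved are bounded by polynomials in $\|J\|$, $\|J'\|$ and the normalized lengths of the Gaussian vectors, so expectations converge too. As $\int u\,dW=\pm1$, we get
$$n^{-1}\mathbb E|m-\sigma|^2\simeq0.\tag{6}$$

*Step 2: energy and entropy.* We drop the index $j$ where possible. By (5), $JUT_k=T_{k+1}+\eta(U)UT_{k-1}$, with $T_{-1}=0$. The martingale property and Lemma 2 give
$$\frac{\mathbb E\,m\cdot Jm}{2n}=\sum_j\delta_jr_j\sum_ka_{j,k}a_{j,k+1}v_j^{k+1}+o(1)\gtrsim\int_0^\infty rv-CK^{-5/2}.\tag{7}$$

For $\beta<\infty$ we also need the conditional entropy $\operatorname{Ent}(\sigma|J)$. It is at least the sum over $j$ of the mutual informations between $\sigma$ and $g^j$, given $J,g^0,\dots,g^{j-1}$. By the variational formula for relative entropy, the $j$th term is at least $\mathbb E(y\cdot g^j-|y|^2/2)$ for any function $y$ of $\sigma,J,g^0,\dots,g^{j-1}$.

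Fix $T<\infty$. Take $y=\beta a_{j,0}\sqrt{\delta_j}\,(\sigma-m^j)$ if $q_*\le t_j<T$, and $y=0$ otherwise. By (6) and Cauchy–Schwarz, we may replace $\sigma$ by $m$ in the resulting sum. Moreover
$$n^{-1}\mathbb E(m-m^j)\cdot g^j\to\sqrt{\delta_j}\,a_{j,0}r_j,\qquad n^{-1}\mathbb E|m-m^j|^2\simeq\int_{t_j}^\infty v=\frac{r(t_j)}\beta .$$
Since $a_{j,0}^2\ge1-v_j$, we obtain
$$\frac{\operatorname{Ent}(\sigma|J)}{\beta n}\gtrsim\frac12\int_0^Tr(1-v).\tag{8}$$
As $T\to\infty$, the integrals in (7) and (8) add up to $F_*$ by (4). For $\beta=\infty$, the integral in (7) is already $F_*$.

*Step 3: the covariance.* Let $\Gamma(J)=\mathbb E[mm^T|J]=\sum_j\delta_j\,\mathbb E[U_jQ_jQ_j^TU_j|J]$, and put
$$(A,A')_S=\sum_{x,y}S_{xy}\operatorname{tr}(P_xAP_yA'^T).$$
Write $E_{ll'}=[U,\dots,U,U^2,U,\dots,U]$, with $l$ factors $J$ to the left of $U^2$ and $l'$ to its right. Iterating (5) gives, up to $o(1)$ in norm,
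$$UQQ^TU=\sum_{l,l'<K_j}\Big(\sum_{i\ge0}a_{l+i}a_{l'+i}v_j^i\Big)E_{ll'} .$$
The coefficients in parentheses lie in $[0,1]$, and there are at most $k+1$ words of length $k$.

Take one such word from step $j$ for $J$ and one from step $j'$ for $J'$. By Lemma 2 and the claim in Step 1, their product $(\cdot,\cdot)_S$ tends to zero if the lengths differ. If both have length $k$, it tends to $\tau^k\pi_{k+1}\,v_jr_j^k\,v_{j'}r_{j'}^k$. The return probability appears because the factor $S_{xy}$ closes the path. Therefore
$$\Sigma:=\int_0^1\mathbb E\big(\Gamma(J),\Gamma(J')\big)_S\,d\tau\le\sum_{k<2K^3}(k+1)\pi_{k+1}\Big(\sum_{j:\,2K_j>k}\delta_jv_jr_j^k\Big)^2+o(1).$$
The inner sum approximates $\int vr^k\,dt$, restricted to $t\ge K^{-1/2}$ when $k\ge2K$. By Lemma 1 this is at most $C(k+1)^{-1/2}e^{-ck/K}$. Since $\pi_k$ is nonincreasing,
$$\Sigma\lesssim C\,\mathcal G(K).\tag{9}$$

*Step 4: conditioning.* Write $\mathbb P(F\le F_*-\epsilon)=e^{-NnI_N}$. We may assume $\underline L_2(\epsilon)<\infty$, and we pass to a subsequence along which $I_N\to\underline L_2(\epsilon)$. The Cameron–Martin norm of $J$ is
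$$\|V\|_S^2=\frac N2\sum_{x,y}\frac{\|P_xVP_y\|_{HS}^2}{S_{xy}} .$$
Föllmer's construction [18] provides a matrix Brownian motion $(J_\tau)$, with $J_1$ distributed as $J$, and an adapted drift $V_\tau$ with two properties. The matrix $\tilde J=J_1+\int_0^1V_\tau\,d\tau$ has the law of $J$ conditioned on $F\le F_*-\epsilon$, and $\frac12\mathbb E\int\|V_\tau\|_S^2\,d\tau=NnI_N$.

The conditioning set is convex, so Hargé's inequality [19] gives $\mathbb E\|\tilde J-\mathbb E\tilde J\|^4\le\mathbb E\|J\|^4$. By symmetry under spin flips, permutations within blocks and translations, $\mathbb E\tilde J$ is a multiple of the identity. The multiple is bounded, because $\|\mathbb E\tilde J\|_S^2\le2NnI_N$. Thus $\mathbb E\|\tilde J\|^4$ is bounded.

Build $m$ and $\sigma$ from $J_1$, with Gaussian vectors independent of the whole path. Let $\Gamma_\tau$ be the conditional mean of $\Gamma(J_1)$ at time $\tau$, so that $\int\mathbb E(\Gamma_\tau,\Gamma_\tau)_S\,d\tau=\Sigma$. As $V$ is adapted, Cauchy–Schwarz gives
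$$\frac1{2n}\big|\mathbb E\,m\cdot(\tilde J-J_1)m\big|=\frac12\Big|\int_0^1\mathbb E\operatorname{tr}V_\tau\Gamma_\tau\,d\tau\Big|\le\sqrt{I_N\Sigma}.$$
Apply the Gibbs variational principle to $F(\tilde J)$, with the conditional law of $\sigma$ as trial measure. By (6) and the bound on $\|\tilde J\|$, its energy may be computed with $m$ in place of $\sigma$. Then (7)–(9) yield
$$F_*-\epsilon\ge F_*-CK^{-5/2}-\sqrt{C\,\underline L_2(\epsilon)\,\mathcal G(K)} .$$
Choose $K=\lceil(2C/\epsilon)^{2/5}\rceil$. Monotonicity of $\pi_k$ gives $\mathcal G(K)\le C'\mathcal G(\epsilon^{-2/5})$, and the lower bound follows. ∎

For (3) we must find a cheap change of the couplings that lowers $F$. We shall push down the edge of the spectrum of $J$, and we have to show that the spins cannot adapt to this. The key is that the response to a Gaussian field is at most that of the resolvent $(2-J)^{-1}$, whatever else acts on the spins.

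**Lemma 3.** *Let $\beta<\infty$ and $b>0$. Let $\psi$ be a polynomial and $g$ a standard Gaussian vector independent of $J$. Uniformly over deterministic functions $Y$ on $\{\pm1\}^n$,*
$$\mathbb E\mathcal F\big[bH_J+\sigma\cdot\psi(J)g+Y\big]\le\mathbb E\mathcal F[bH_J+Y]+\frac{\mathcal R}{2b}+o(1),\qquad\mathcal R=\int\frac{\psi(\lambda)^2}{2-\lambda}\,d\rho(\lambda).$$

*Proof.* Rescaling $\beta$, $\psi$ and $Y$ reduces the statement to $b=1$. We show that the energy gained from the field, less $n\mathcal R/2$, can also be gained by a rotation that preserves the law of $J$. Fix a large integer $K_0$.

*Step 1: an inequality on paths.* Consider finitely supported functions on the paths $w=(x_0,\dots,x_k)$, $k\ge0$, of weight $S(w)=\prod S_{x_{i-1}x_i}>0$, with orthonormal basis $e_w$. Define
$$\ell e_w=\sum_y\sqrt{S_{x_ky}}\;e_{wy},\qquad \mathsf J=\ell+\ell^*,\qquad\Omega=\sum_xe_{(x)} .$$
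A function $D$ on $\Lambda$ acts by multiplication by its value at the endpoint of the path. Then $\ell^*D\ell$ is multiplication by $SD$, and $\chi_k(\mathsf J)\Omega=\ell^k\Omega$. The *mass* of a vector $\xi$ at $x$ is the sum of $\xi_w^2$ over the paths ending at $x$.

We claim that for every $\xi$ there is a $\xi'$ with the same masses, supported on lengths less than $K_0$, such that
$$\tfrac12\langle\xi,\mathsf J\xi\rangle+\langle\xi,\psi(\mathsf J)\Omega\rangle\le\tfrac12\langle\xi',\mathsf J\xi'\rangle+\tfrac12|\Lambda|\mathcal R+\|\xi\|^2/K_0.\tag{10}$$
By compactness we may assume that the masses $\mu_x$ are all positive. Put $G=(\mu/S\mu)^{1/2}$ and $\mathcal E=\sum_x\mu_x/G_x\le\|\xi\|^2$. This quantity, and the completion of the square below, are familiar from [20]. We have
$$\tfrac12\langle\xi,\mathsf J\xi\rangle+\tfrac12\|G^{-1/2}(1-G\ell)\xi\|^2=\tfrac12\sum_x\mu_x\big(G_x^{-1}+(SG)_x\big)=\mathcal E .$$
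The finite sum $\zeta=\sum_j(\ell^*G)^j\psi(\mathsf J)\Omega$ satisfies $\langle\xi,\psi(\mathsf J)\Omega\rangle=\langle(1-G\ell)\xi,\zeta\rangle$. So the left side of (10) is at most $\mathcal E+\frac12\langle\zeta,G\zeta\rangle$.

Write $\psi=\sum c_k\chi_k$, and now view $G$ as a diagonal matrix on $\Lambda$. Then $\zeta=\sum_iD_i\,\ell^i\Omega$ with $D_i=\sum_jc_{i+j}(SG)^j\mathbf 1$. As $S$ is doubly stochastic and $S^{1/2}\mathbf 1=\mathbf 1$,
$$\langle\zeta,G\zeta\rangle=\mathbf 1\cdot\mathcal Q(S^{1/2}GS^{1/2})\mathbf 1,\qquad\mathcal Q(z)=z\sum_i\Big(\sum_jc_{i+j}z^j\Big)^2 .$$
Jensen's inequality gives $GS\sqrt\mu\le\sqrt\mu$ entrywise. Hence $GS$ has spectral radius at most one, and the spectrum of $S^{1/2}GS^{1/2}$ lies in $[0,1]$. For $0<z<1$ we have $(z+z^{-1}-\lambda)^{-1}=\sum_kz^{k+1}\chi_k(\lambda)$. Together with $\chi_k\chi_l=\sum_{i\le\min(k,l)}\chi_{k+l-2i}$, this gives
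$$\mathcal Q(z)=\int\frac{\psi^2\,d\rho}{z+z^{-1}-\lambda}\le\mathcal R .$$
Thus $\langle\zeta,G\zeta\rangle\le|\Lambda|\mathcal R$.

Finally, each $\xi_k=(G\ell)^k\sqrt\mu\,\Omega$ has masses $\mu$, and $\langle\xi_{k+1},\ell\xi_k\rangle=\mathcal E$. The vector $\xi'=K_0^{-1/2}\sum_{k<K_0}\xi_k$ therefore satisfies (10).

*Step 2: transfer to $\mathbb R^n$.* Define a linear map by
$$\iota e_w=(NS(w))^{-1/2}[P_{x_k},\dots,P_{x_0}]g .$$
By (5), $J\iota=\iota\mathsf J$. Also $g=\sqrt N\iota\Omega$. Define $\iota'$ in the same way from an independent copy $g'$. Let $\mathcal V_k,\mathcal V'_k$ be the spans of the images of the paths of length at most $k$, and put $k_0=K_0+\deg\psi$. By Lemma 2 and concentration of Gaussian quadratic forms, the vectors $\iota e_w,\iota'e_w$ with $w$ of length at most $k_0$ are asymptotically orthonormal. The statements below hold with probability tending to one, uniformly in $Y$.

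Call $\sigma$ *typical* if $|\sigma\cdot\iota'e_w|\le N^{1/4}$ for all these paths. Given $J$, these products are centered Gaussians of bounded variance. The Gibbs measure on the left side of the lemma does not depend on $g'$, so typical configurations carry at least half of its mass.

Let $\sigma$ be typical, and let $\sigma_k$ be its projection on $\mathcal V_k$. Some $k$ with $\deg\psi<k\le k_0$ satisfies $|\sigma_k-\sigma_{k-1}|^2\le n/K_0$. Write $\sigma_k=\sqrt N\iota\xi$ and $\sigma^\perp=\sigma-\sigma_k$. The vector $\sigma^\perp$ is orthogonal to $\psi(J)g$, to $J\sigma_{k-1}$ and to each $P_x\sigma_k$. In particular $|\sigma^\perp\cdot J\sigma_k|\le\|J\|n/\sqrt{K_0}$. Its projection on $\mathcal V'_{k_0}$ has length $o(\sqrt n)$.

Put $\sigma'=\sigma^\perp+\sqrt N\iota'\xi'$. Then $|P_x\sigma'|^2=N+o(N)$ for all $x$, and (10) gives
$$H_J(\sigma)+\sigma\cdot\psi(J)g\le H_J(\sigma')+n\big(\mathcal R/2+O(K_0^{-1/2})\big).\tag{11}$$

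*Step 3: rotation.* Let $\mathcal V=\mathcal V_{k_0}+\mathcal V'_{k_0}$. Consider the orthogonal maps that preserve each block and fix $\mathcal V^\perp$ pointwise. Gram–Schmidt orthogonalization of our vectors, in a fixed order, identifies this group with a compact group independent of $N$. Fix a finite $K_0^{-1/2}$-net in it. If the vectors are linearly dependent, take all these maps to be the identity.

We have $\sigma'-\sigma\in\mathcal V$, and the block norms of the two vectors agree asymptotically. So (11) still holds with $O\sigma$ in place of $\sigma'$, for some $O$ in the net.

For each element of the net, $O^TJO$ has the law of $J$, even though $O$ is random. Indeed, any block-orthogonal matrix acting on $(J,g,g')$ preserves its law and conjugates $O^TJO$. Thus $O^TJO$ has an invariant law and lies on the orbit of $J$. Averaging over the block-orthogonal group shows that the two laws coincide.

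The variance of $\mathcal F[H_J+Y]$ is $O(1/n)$, uniformly in $Y$. Summing over typical $\sigma$ and over the finite net, we get
$$\mathcal F[H_J+\sigma\cdot\psi(J)g+Y]\le\mathbb E\mathcal F[H_J+Y]+\mathcal R/2+O(K_0^{-1/2})$$
with probability tending to one. After subtracting $\mathcal F[Y]$, both sides are bounded in $L^2$. Take expectations, and then let $K_0\to\infty$. ∎

Our model has no field. We create one by applying Guerra's bound to a small part of the couplings.

**Lemma 4.** *There are $\kappa\in(0,1/2)$ and $c_1>0$, depending only on $\beta\in(1,\infty]$, with the following property. For an integer $K\ge1$, put $s=\kappa/K$ and $\phi=K^{-3}\sum_{k<K}\chi_k$. If $J'$ is an independent copy of $J$, then*
$$\mathbb EF\Big(\sqrt{1-s}\,\big(J-\phi(J)^2\big)+\sqrt s\,J'\Big)\le F_*-c_1K^{-5/2}+o(1).$$

*Proof.* Put $q=\sqrt s$ and $b=\sqrt{1-s}$, and suppose first that $\beta<\infty$. Let $\hat\gamma<\beta$ be a nondecreasing step function vanishing on $[0,q)$. Then $\hat\gamma/\beta$ is the distribution function, on $[0,1)$, of a law with atoms $q\le p_0<\dots<p_k=1$ and weights $\nu_j$. Take the Ruelle cascade $(w_\alpha)$ in which two sampled leaves satisfy $\alpha\wedge\alpha'=j$ with probability $\nu_j$.

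For any nonnegative nondecreasing sequence $a=(a_0,\dots,a_k)$, let $y^\alpha$ be centered Gaussian vectors with independent coordinates of covariance $a_{\alpha\wedge\alpha'}$. Put
$$Y_a(\sigma)=\frac1\beta\log\sum_\alpha w_\alpha e^{\beta\sigma\cdot y^\alpha},\qquad\Theta(a)=\frac\beta4\Big(1-2a_k+\sum_j\nu_ja_j^2\Big).$$
Then $\mathbb E\mathcal F[Y_p]=\Phi_{\hat\gamma}(0,0)$ and $\Theta(p)=-\frac12\int t\hat\gamma$. For $\theta\ge0$ and any Hamiltonian $E$ independent of $J$ and of the cascade, Guerra's interpolation [21] gives
$$\mathbb E\mathcal F[E+\sqrt\theta H_J+Y_{a'}]\le\mathbb E\mathcal F[E+Y_{a'+\theta a}]+\theta\,\Theta(a).\tag{12}$$
As usual, the averaged law of $\alpha\wedge\alpha'$ stays equal to $\nu$ along the interpolation. The discarded term is a multiple of $(R-a_{\alpha\wedge\alpha'}\mathbf 1)\cdot S(R-a_{\alpha\wedge\alpha'}\mathbf 1)\ge0$.

Apply (12) to $\sqrt s\,H_{J'}$ with $a=p$ and $a'=0$. In law, $Y_{sp}=q^{3/2}\sigma\cdot g+Y_{s(p-q)}$ with $g$ independent. For a polynomial $\vartheta$ and $y=q^{3/2}\vartheta(J)g$,
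$$-\frac b2\,\sigma\cdot\phi(J)^2\sigma\le-\sigma\cdot\phi(J)^2y+\frac1{2b}\,y\cdot\phi(J)^2y .$$
Now apply Lemma 3, conditionally on $Y_{s(p-q)}$, with $\psi=q^{3/2}(1-\phi^2\vartheta)$. This removes both the field and $\phi(J)^2$, at the price
$$\frac{q^3}{2b}\int\Big(\frac{(1-\phi^2\vartheta)^2}{2-\lambda}+\phi^2\vartheta^2\Big)d\rho .$$
Let $\vartheta$ approach $1/(2-\lambda+\phi^2)$ uniformly on $[-2,2]$. With $\lambda=2\cos\theta$, the integral tends to
$$\int\frac{d\rho}{2-\lambda+\phi^2}=\int_0^\pi\frac{2-\lambda}{2-\lambda+\phi^2}\,\frac{1+\cos\theta}\pi\,d\theta\le1-\frac{c_0}K .$$
Here $c_0>0$ is absolute, because $\phi\ge1/(4K)$ and $2-\lambda\le K^{-2}$ for $\theta\le1/K$.

Next apply (12) to the remaining term $bH_J$, with a sequence $\tilde p$. The upper limit of the expectation in the lemma is then at most
$$\mathcal B+\frac{q^3}{2b}\Big(1-\frac{c_0}K\Big),\qquad\mathcal B=\mathbb E\mathcal F[Y_{s(p-q)+(1-s)\tilde p}]+s\Theta(p)+(1-s)\Theta(\tilde p).\tag{13}$$
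Let $\Delta=q^3/(1-s)$ and choose $\tilde p=p+\Delta$. The index of $Y$ becomes $p$, and
$$\mathcal B=\mathcal P(\hat\gamma)-\frac{q^3}2\int_0^1\hat\gamma+O(q^6).\tag{14}$$

If $\beta=\infty$, we bound $F$ by its value at a large finite inverse temperature. There we use (13) with the order parameter $\hat\gamma/\varrho$, where $\varrho=\sqrt{1-q^3}$, and with $\tilde p=\Delta+(1-\Delta)p$. The index of $Y$ is now $\varrho^2p$. By scaling, as the temperature tends to zero, $\mathcal B$ tends to
$$\varrho\,\Phi_{\hat\gamma}(0,0)-\frac1{2\varrho}\int_0^1\Big[st+(1-s)(1-\Delta)\big(\Delta+(1-\Delta)t\big)\Big]\hat\gamma\,dt .$$
Expanding in $q^3$, this equals
$$\mathcal P(\hat\gamma)-\frac{q^3}2\Big(\mathcal P(\hat\gamma)+\int_0^1(1-t)\hat\gamma\Big)+O(q^6).\tag{15}$$

In both (14) and (15), the factor multiplying $-q^3/2$ equals one when evaluated at the minimizer $\gamma$. For finite $\beta$ this follows from $1-\int_0^{q_*}\gamma=r(q_*)=\beta(1-q_*)$. For $\beta=\infty$ it follows from (4).

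Let $\hat\gamma$ tend in $L^1$ to $\gamma_q=\gamma\mathbf 1_{[q,1)}$. Since $\Phi_{\gamma_q}(0,0)=\mathbb E\Phi(q,W_q)$, Itô's formula gives
$$\mathcal P(\gamma_q)-F_*=\frac12\int_0^q\gamma(t)\,\mathbb E\big[\Phi'(t,X_t)^2-\Phi'(t,W_t)^2\big]dt\le Cq^5 .$$
We used $\gamma(t)\le Ct$, $\|M_t\|_2=\sqrt t$ and $\|X_t-W_t\|_2\le Ct^{5/2}$. Also $\int_0^q\gamma\le Cq^2$. So in both cases the limit of $\mathcal B$ is at most $F_*-q^3/2+Cq^5$. Since $q^2=\kappa/K$, the bound (13) becomes
$$F_*-(c_0/2-C\kappa)\,\kappa^{3/2}K^{-5/2}.$$
It remains to take $\kappa$ small. ∎

The matrix $\phi(J)^2$ couples distant blocks, where $J$ may vanish, so it cannot simply be subtracted from the couplings. We dominate it by a block-diagonal matrix, and then share the deviation among many scales $K$.

**Proof of the upper bounds in (2) and (3).** Suppose a random matrix $\tilde J$ satisfies $F(\tilde J)\le F_*-\epsilon$ with probability tending to one. Suppose also that its law has relative entropy at most $Nn(I+o(1))$ with respect to that of $J$. The entropy inequality then gives $\overline L_2(\epsilon)\le I$. Subtracting $4\epsilon$ times the identity from $J$ proves the last bound in (2).

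*Step 1: localization.* Let $S$ be regular, and take $\omega$ from (1). Define
$$A_K(J)=\sum_xP_x\,\phi(J)\,\Xi_x\,\phi(J)\,P_x,\qquad\Xi_x=\sum_y\omega_{y-x}^{-1}P_y .$$
Cauchy–Schwarz gives $|P_y\phi(J)\sigma|^2\le\sum_x\omega_{y-x}^{-1}|P_y\phi(J)P_x\sigma|^2$ for every vector $\sigma$. Hence $A_K(J)\succeq\phi(J)^2$.

By (5), $P_x\chi_k(J)\Xi_x\chi_l(J)P_x$ is a sum over $i\le\min(k,l)$ of Wick words. The $i$th has the entry $\eta^i(\Xi_x)$, with $k-i$ factors $J$ to its left and $l-i$ to its right. Let $j=k+l-2i$ be its length, and view $\Xi_x$ as a function on $\Lambda$. By Lemma 2, its squared norm for the trace $\operatorname{tr}$ tends to
$$\frac1{|\Lambda|}\sum_y(S^{k-i})_{xy}(S^{l-i})_{xy}\,(S^i\Xi_x)_y^2\le\frac{B\,\pi_{\lceil j/2\rceil}}{|\Lambda|\,\pi_K^2}.$$
To see the inequality, bound the higher power of $S$ by $\pi_{\lceil j/2\rceil}$. Then use $(S^i\Xi_x)^2\le S^i\Xi_x^2$, and (1) at time $\min(k,l)$.

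For each $x$, at most $(j+1)K$ words of length $j$ occur in $A_K$, each with coefficient $K^{-6}$. Words of different lengths are asymptotically orthogonal. Therefore
$$\mathbb E\operatorname{tr}A_K^2\le\frac{B}{K^{10}\pi_K^2}\sum_{j<2K}(j+1)^2\pi_{\lceil j/2\rceil}+o(1).$$

Call $K\in\{1,2,4,\dots\}$ a *record* if $K^2\pi_K\ge K'^2\pi_{K'}$ for all smaller powers of two $K'$. For a record, $\pi_k\le C(K/(k+1))^2\pi_K$ for $k\le K$, and so
$$\mathbb E\operatorname{tr}A_K^2\le\frac{CB}{K^7\pi_K}+o(1).\tag{16}$$
Any other power of two satisfies $K\pi_K\le(K'/K)\,K'\pi_{K'}$, where $K'$ is the preceding record. Hence, for $K_*\ge1$,
$$\mathcal G_*:=\sum_{\text{records }K\le K_*}K\pi_K\ge c\,\mathcal G(K_*).\tag{17}$$

*Step 2: the sum over scales.* Let $(J_\tau)$ be the matrix Brownian motion. Put $\tau_K=1-\kappa/K$ and $\hat A_K=\sqrt{\tau_K}\,A_K(J_{\tau_K}/\sqrt{\tau_K})$. Since $F$ is increasing for the order $\preceq$, Lemma 4 gives
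$$\mathbb EF(J_1-\hat A_K)\le F_*-c_1K^{-5/2}+o(1).$$
Let $K_*=(c_1/2\epsilon)^{2/5}$. With $K$ running over the records up to $K_*$, set
$$\theta_K=\frac{2\epsilon\,K^{7/2}\pi_K}{c_1\mathcal G_*},\qquad\tilde J=J_1-\sum_K\theta_K\hat A_K .$$
Then $\sum\theta_K\le1$ and $\sum c_1\theta_KK^{-5/2}=2\epsilon$. Convexity of $F$ gives $\mathbb EF(\tilde J)\le F_*-2\epsilon+o(1)$.

The function $F$ is Lipschitz in the operator norm, and $\tilde J$ is a fixed polynomial in the $P_x$ and finitely many Gaussian matrices. By the Poincaré inequality, $F(\tilde J)$ has variance $O(1/N)$. So $F(\tilde J)\le F_*-\epsilon$ with probability tending to one.

We can produce $\tilde J$ by subtracting $\theta_K\hat A_K$ at constant speed during $[\tau_K,\tau_{2K})$. These intervals are disjoint, and the drift is adapted. The relative entropy is at most half the mean energy of the drift [18]. Since $\|A\|_S^2\le Nn\operatorname{tr}A^2$ for block-diagonal $A$, (16) gives
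$$\overline L_2(\epsilon)\le\sum_K\frac K\kappa\,\theta_K^2\,\frac{CB}{K^7\pi_K}\le\frac{C'B\,\epsilon^2}{\mathcal G_*^2}\sum_KK\pi_K=\frac{C'B\,\epsilon^2}{\mathcal G_*}.$$
With (17) and the monotonicity of $\pi_k$, this is (3). ∎

We can now read off the exponents. In the next statement $L_2$ stands for both $\underline L_2$ and $\overline L_2$, and the constants depend only on $\beta$ and $d$.

**Corollary.** *Let $1<\beta\le\infty$ and let $\epsilon$ be small, depending only on $\beta$.*

*(a) Every profile satisfies $c\,\epsilon^{12/5}\le L_2(\epsilon)\le8\epsilon^2$.*

*(b) For the lazy simple random walk on $\Lambda=(\mathbb Z/L\mathbb Z)^d$, uniformly in $L$,*
$$L_2(\epsilon)\asymp\min\big\{|\Lambda|\,\epsilon^{12/5},\ \varphi_d(\epsilon)\big\},\qquad\varphi_d(\epsilon)=\begin{cases}\epsilon^{11/5}&d=1,\\ \epsilon^2/\log(1/\epsilon)&d=2,\\ \epsilon^2&d\ge3.\end{cases}$$

*(c) For each real $d\in(0,2)$ there are profiles on arbitrarily large groups such that*
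$$L_2(\epsilon)\asymp\min\big\{|\Lambda|\,\epsilon^{12/5},\ \epsilon^{(12-d)/5}\big\}.$$

*Proof.* Part (a) follows from (2) and $\pi_k\le1$. For (b) and (c), it suffices to check that $\pi_k\asymp(k+1)^{-d/2}+|\Lambda|^{-1}$ and that (1) holds with $B=B(d)$.

On the torus the estimate on $\pi_k$ is classical. Put $L_K=\min(\sqrt K,L)$ and $\omega_y\propto(1+|y|/L_K)^{-d-1}$. Then $\omega_y^{-2}\le C\pi_K^{-2}(1+|y|/L_K)^{2d+2}$. The last factor has bounded mean under the walk at all times $k\le K$, which gives (1).

For (c), take subgroups $\Lambda_0\subset\dots\subset\Lambda_m=(\mathbb Z/2\mathbb Z)^m$ with $|\Lambda_j|=2^j$. At each step choose a random level in $\{0,\dots,m\}$ that exceeds $j$ with probability $\frac142^{-4j/d}$ for $j<m$. Then add a uniform element of the subgroup at that level. Diagonalizing, the return probability of this walk is
$$2^{-m}+\sum_{j<m}2^{-j-1}\big(1-\tfrac142^{-4j/d}\big)^k\asymp2^{-m}+(k+1)^{-d/4}.$$
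Given $K$, let $j_0\le m$ be the largest integer with $2^{j_0}\le K^{d/4}$. Let $\omega$ be the mixture of the uniform laws on $\Lambda_{j_0+i}$, $0\le i\le m-j_0$, with weights proportional to $(i+1)^{-2}$. The walk leaves $\Lambda_{j_0+i}$ within $K$ steps with probability at most $C2^{-4i/d}$. So the left side of (1) is at most
$$C\,4^{j_0}\sum_{i\ge0}4^i(i+1)^42^{-4i/d},$$
and the series converges because $d<2$.

The required profile is the tensor product of two copies of this walk. Return probabilities multiply, condition (1) passes to products, and $S_{00}\ge9/16$. ∎

The two ingredients of the exponent $12/5$ are now separated. The cutoff $K=\epsilon^{-2/5}$ comes from the linear behaviour of the order parameter at the origin, and it is the same for all regular profiles. The factor $\mathcal G(K)$ counts closed paths, and depends on a geometry that $q(x)$ does not see. On a fixed lattice the law $\epsilon^{12/5}$ returns once $\epsilon$ is small enough, but its range shrinks to zero as the lattice grows. In that limit the rate is quadratic exactly in the dimensions where the walk is transient.

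Our bounds do not identify the constants or prove that $\underline L_2=\overline L_2$. They also take $N\to\infty$ first, so they do not decide the conjecture of [1] on typical fluctuations. They do suggest where its range ends. On a chain of length $L$ the two regimes meet at $\epsilon\asymp L^{-5}$, where $Nn\,L_2\asymp N^2L^{-10}$. Matching large and small deviations as in [1], we conjecture that the chain has the SK fluctuation law when $L\ll N^{1/5}$ and a Gaussian one when $L\gg N^{1/5}$.

---

[1] G. Parisi and T. Rizzo, *Universality and deviations in disordered systems*, arXiv preprint (January 2009).

[2] G. Parisi and T. Rizzo, arXiv:0706.1180 and arXiv:0811.1524.

[3] D. S. Dean and S. N. Majumdar, Phys. Rev. Lett. **97**, 160201 (2006).

[4] H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine and J.-C. Mourrat, arXiv:2603.06368.

[5] P. M. Aronow and P. Lopatto, arXiv:2609.09103. See also Y. R. Pei, arXiv:2610.06480.

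[6] OpenAI, *The low-temperature Sherrington–Kirkpatrick fluctuation scale* and *The low-temperature Sherrington–Kirkpatrick free-energy limiting law*, preprints, github.com/openai/math (2026).

[7] B. Huang and M. Sellke, arXiv:2311.15495.

[8] S. Franz and F. L. Toninelli, Phys. Rev. Lett. **92**, 030602 (2004); E. Bates and Y. Sohn, *Balanced multi-species spin glasses*, preprint (2025).

[9] S. Sodin, Ann. Math. **172**, 2223 (2010); L. Erdős and A. Knowles, Commun. Math. Phys. **333**, 1365 (2015).

[10] M. Talagrand, Ann. Math. **163**, 221 (2006); A. Auffinger and W.-K. Chen, Ann. Probab. **45**, 4617 (2017).

[11] A. Auffinger and W.-K. Chen, arXiv:1303.3573; W.-K. Chen, arXiv:1501.06635; W.-K. Chen, M. Handschy and G. Lerman, arXiv:1609.04368.

[12] P. Lopatto, arXiv:2607.11756.

[13] H.-B. Chen, arXiv:2607.18032. See also OpenAI, *Full support of the zero-temperature Sherrington–Kirkpatrick order parameter*, preprint (2026).

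[14] D. Shlyakhtenko, Int. Math. Res. Not. **1996**, 1013.

[15] D. Jekel, J. S. Sandhu and J. Shi, arXiv:2408.02360.

[16] E. Subag, Commun. Pure Appl. Math. **74**, 1021 (2021); A. Montanari, Proc. FOCS (2019); A. El Alaoui, A. Montanari and M. Sellke, Ann. Probab. **49**, 2922 (2021).

[17] G. Paouris and P. Valettas, Ann. Probab. **46**, 1441 (2018).

[18] J. Lehec, Ann. Inst. H. Poincaré Probab. Stat. **49**, 885 (2013).

[19] G. Hargé, Probab. Theory Relat. Fields **130**, 415 (2004).

[20] F. Lehner, Amer. J. Math. **121**, 453 (1999); B. Huang and M. Sellke, *Algorithmic threshold for multi-species spherical spin glasses*, preprint (2023).

[21] F. Guerra, Commun. Math. Phys. **233**, 1 (2003); D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, 2013), Chapters 2 and 3.

[22] R. Eldan, Geom. Funct. Anal. **23**, 532 (2013); A. El Alaoui, A. Montanari and M. Sellke, Proc. FOCS (2022); E. Davies, H. Lee, J. S. Sandhu and J. Shi, arXiv:2605.03718.
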